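# Achieving the accuracy of $k$-NN from far smaller subsamples, by ranking rather than voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue and Kpotufe showed that a vote of $I$ denoised $1$-NN predictors, each on a subsample of size $m$, has the error rate of $k$-NN plus a term polynomial in $1/m$. That term does not improve with $I$. We keep the $1$-NN searches and replace the vote by a table lookup on the order of the $I$ returned neighbors. For data with a bounded density on an unknown manifold of dimension $d\ge2$, this replaces $m$ by $mI^{2d}$. On the cube, for $d\ge4$, two well-chosen subsamples allow the square of the earlier subsampling ratio, up to a logarithm. Both gains come with matching lower bounds, the second up to logarithms, for rules that see only the returned neighbors and their order.

## 1 INTRODUCTION

The $k$-nearest neighbor classifier ($k$-NN) attains optimal error rates when $k$ grows as a power of the sample size $n$, but searching for that many neighbors is slow. Xue and Kpotufe (2018) moved this cost to training. Their *subNN* rule gives each of $I$ machines a random subsample of $m$ points, relabeled by $k$-NN. At a query, each machine runs one $1$-NN search, and the $I$ labels are put to a vote.

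Their guarantee is the same for one machine as for many. We ask how much the $I$ searches actually reveal, and hence how small the subsamples can be.

A vote discards most of the available information. Each returned neighbor lies at distance about $m^{-1/d}$ from the query, where $d$ is the intrinsic dimension. Among $I$ such distances, two typically agree to within $m^{-1/d}I^{-2}$, so a displacement of that size changes their order. The ordered list of neighbors should therefore locate the query to this precision. We prove that it does, and we attach the denoised labels to such lists instead of to single points.

### Detailed Results And Related Work

Let $\alpha$ be the smoothness of the regression function, $\beta$ the noise margin exponent, and $\gamma\doteq\alpha(\beta+1)$. The $k$-NN rate is $n^{-\gamma/(2\alpha+d)}$ (Chaudhuri and Dasgupta, 2014), which is the minimax rate for $\alpha\beta\le d$ (Audibert and Tsybakov, 2007). Theorem 1 of Xue and Kpotufe (2018) bounds the excess error of subNN by
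$$\tilde O\big(n^{-\gamma/(2\alpha+d)}+m^{-\gamma/d}\big),$$
so it asks for $m\approx n^{d/(2\alpha+d)}$.

Qiao, Duan and Cheng (2019) obtain the same second term with distributed denoising. Györfi and Weiss (2021) remove its logarithm in expectation. Kerem and Weiss (2023) obtain similar sizes with nets, and prune them further using the labels under an additional geometric margin condition. Ryu and Kim (2022) sort the distances returned by the machines in order to drop far neighbors, but their machines jointly search all $n$ points. Treating the union of the subsamples as a single subsample turns $m$ into $mI$ in the bound above. We know of no stronger dependence on $I$ in the literature.

Our results are as follows.

- **Random subsamples.** If the data have a bounded density on a $d$-dimensional manifold, the second term becomes $(mI^{2d})^{-\gamma/d}$. The total number of searched points can then be $\tilde O(n^{1/(4\alpha+2d)})$ instead of $n^{d/(2\alpha+d)}$.
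- **Two chosen subsamples.** On the cube with $d\ge4$, the ratio $m/n$ can be $\tilde O(n^{-4\alpha/(2\alpha+d)})$ instead of $n^{-2\alpha/(2\alpha+d)}$.
- **Lower bounds.** Both exponents are optimal for rules based on the returned neighbors and their order, with subsamples picked without the labels. Without the density condition, $mI$ is optimal in high ambient dimension.

The price of these gains is a table at the aggregator. They reduce the size of the searched sets, and we make no claim about total memory.

Several ingredients come from elsewhere. Describing a point by its ordering of reference points is the permutation index of Chávez, Figueroa and Navarro (2008). Skala (2009) counts the orderings of $I$ points in $\mathbb R^d$, which number up to order $I^{2d}$. Ellenberg and Jain (2019) use nearly isosceles triangles to argue for an inverse-square scale in ordinal embedding. Our use of several tables, with shorter keys as a fallback, follows locality-sensitive hashing (Indyk and Motwani, 1998; Bawa, Condie and Ganesan, 2005). Our chosen subsamples imitate a product quantizer (Jégou, Douze and Schmid, 2011), with the constraint that all codewords are sample points.

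**Paper outline.** Section 2 gives the assumptions and the procedure, and Section 3 the three theorems. Section 4 proves them, using three supporting statements whose proofs are in the appendix.

## 2 PRELIMINARIES

### 2.1 Distributional Assumptions

The sample $(\mathbf X,\mathbf Y)=(X_i,Y_i)_1^n$, $n\ge2$, is i.i.d., with $Y\in[L]$. Let $\mathcal X\subset\mathbb R^D$ be the support of $P_X$, let $B(x,r)\doteq\{z\in\mathcal X:\|z-x\|\le r\}$, and let $\eta_l(x)\doteq\mathbb P(Y=l\mid X=x)$. The first three assumptions are those of Xue and Kpotufe (2018).

**Assumption 1** (Intrinsic dimension). For all $x\in\mathcal X$ and $r>0$, $P_X(B(x,r))\ge\min(1,C_dr^d)$.

In particular $\mathcal X$ is compact, with diameter at most $C_d^{-1/d}$.

**Assumption 2** (Smoothness). For some $\lambda>0$ and $0<\alpha\le1$, $\|\eta(x)-\eta(z)\|_\infty\le\lambda\|x-z\|^\alpha$ on $\mathcal X$.

**Assumption 3** (Noise margin). Let $\Delta(x)$ be the gap between the two largest entries of $\eta(x)$. For some $\beta>0$ and all $t>0$, $\mathbb P(\Delta(X)\le t)\le C_\beta t^\beta$.

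The next condition is used only where stated.

**Assumption 4** (Bounded density). We have $d\ge2$, the set $\mathcal X$ is contained in a $d$-dimensional embedded $C^1$ submanifold $M$ of $\mathbb R^D$, and $P_X$ has a bounded density with respect to the surface measure of $M$. We call $M=\mathbb R^d$ the *flat case*.

The procedure does not know $M$, and $\mathcal X$ need not be connected or have a smooth boundary. For $d\ge2$, the strong density assumption of Audibert and Tsybakov (2007) implies Assumptions 1 and 4.

The positive constants $c,C$ may change from line to line. They depend on $d,C_d,\alpha,\lambda,\beta,C_\beta$. Under Assumption 4 they also depend on $P_X$, in the flat case only through the density bound. They never depend on $n,m,I,L,\delta$ or the query.

### 2.2 Classification Procedure

Write $\mathcal E(h)\doteq\mathrm{err}(h)-\mathrm{err}(h^*)$ for the excess $0$-$1$ error over the Bayes classifier. Sample points are identified by their indices, and distance ties are broken by index.

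**Definition 1** ($k$-NN). Let $\hat\eta(x)$ be the vector of label frequencies among the $k$ sample points nearest to $x$, and let $h_{\hat\eta}(x)\doteq\operatorname{argmax}_l\hat\eta_l(x)$. Let $r_k(x)$ be the distance from $x$ to the $k$-th of these points.

**Definition 2** (Ranking rules). Let $S_1,\dots,S_I$ be nonempty subsamples of $\mathbf X$ of size at most $m$, chosen without looking at $\mathbf Y$. The points of $S\doteq\bigcup_iS_i$ are called *sites*. Machine $i$ returns the site $N_i(x)\in S_i$ nearest to $x$.

The *ranking* $\sigma(x)$ lists $N_1(x),\dots,N_I(x)$, tagged by machine, in order of distance to $x$. Copies of one site are ordered by machine. An *$(m,I)$-ranking rule* predicts $\Psi(\sigma(x))$, where the map $\Psi$ may depend on all the data.

SubNN is a ranking rule, and it remains one under any relabeling or weighting of its votes. We write $N_0(x)$ for the first site in $\sigma(x)$, and $\sigma_G(x)$ for the sublist coming from a set $G$ of machines.

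A query may produce a ranking that was never seen in training. To deal with this, we keep rankings of several lengths.

**Definition 3** (rankNN). Let $mI\le n$, and draw $I$ disjoint subsamples of size $m$ uniformly at random.

*Groups.* For each level $t\ge1$ with $4^t\le I$, form $2^t$ groups of $\lfloor I/4^t\rfloor$ machines. Take all groups disjoint, which is possible since $\sum_t2^{-t}\le1$. Order them by level, and append the empty group.

*Training.* Say that a site $a$ *hosts* a sample point $z$ if $\|z-a\|\le3\operatorname{dist}(z,S)$. Go through the sample points $z$ in order. For each host $a$ of $z$ and each group $G$, store the label $h_{\hat\eta}(z)$ under the key $(G,a,\sigma_G(z))$, unless that key is already in use.

*Prediction.* The estimate $\bar h(x)$ is the label stored under $(G,N_0(x),\sigma_G(x))$, for the first group $G$ whose key is present.

Every site hosts itself, so the empty group always succeeds. There are fewer than $2\sqrt I$ entries for each pair of a sample point and a host. After the parallel searches, prediction takes one sort of $I$ numbers and hash lookups of total key length $O(I)$. Since the data are i.i.d., the $S_i$ are independent i.i.d. samples from $P_X$.

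## 3 OVERVIEW OF RESULTS

For $0<\delta<1$, put $\ell_\delta\doteq\ln(e/\delta)$, and throughout take
$$k=\min\Big\{n,\ \big\lceil \ell_\delta^{\,d/(2\alpha+d)}n^{2\alpha/(2\alpha+d)}\big\rceil\Big\}.$$

**Theorem 1** (Random subsamples). *Under Assumptions 1–3, each of the following bounds on rankNN holds with probability at least $1-\delta$, and also in expectation.*

*(a) For all $m,I$ with $mI\le n$,*
$$\mathcal E(\bar h)\le C\Big(\frac{\ell_\delta}{n}\Big)^{\gamma/(2\alpha+d)}+C\Big(\frac{\ell_\delta+\min\{D,\ln(mI)\}}{mI}\Big)^{\gamma/d}.$$

*(b) Suppose also that Assumption 4 holds, that $mI^{2d}\le n$, and that $m\ge C_0\ln(2I)$ for a suitable constant $C_0$. Then*
$$\mathcal E(\bar h)\le C\Big(\frac{\ell_\delta}{n}\Big)^{\gamma/(2\alpha+d)}+C\,\ell_\delta^{7\gamma}\Big(\frac1{mI^{2d}}\Big)^{\gamma/d}.$$
*The condition $m\ge C_0\ln(2I)$ is not needed in the flat case.*

Part (a) says that rankNN retains the benefit of pooling the subsamples under the original assumptions. Part (b) is the main improvement. For fixed $\delta$ it has no logarithms, and it gives the $k$-NN rate once $mI^{2d}\ge n^{d/(2\alpha+d)}$. Doubling the number of machines thus divides the required subsample size by $4^d$. The condition $mI^{2d}\le n$ only excludes sizes beyond this threshold.

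For fixed $I$, that gain is a constant factor. The next result improves the exponent with as few as two machines.

**Theorem 2** (Chosen subsamples). *Let $P_X$ have a density at least $c_0>0$ on $\mathcal X=[0,1]^d$, and let Assumptions 2 and 3 hold. Let $2\le I\le d$, $p=\lceil d/I\rceil$, $\Lambda=c_0^{-1}\ln(dn/\delta)$ and $m\le n/\Lambda$. There is an explicit $(m,I)$-ranking rule $h$ such that, with probability at least $1-2\delta$,*
$$\mathcal E(h)\le C\Big(\frac{\ell_\delta}{n}\Big)^{\gamma/(2\alpha+d)}+C\Big(\frac{\Lambda}{mn}\Big)^{\gamma/(2d)}+Cm^{-\gamma/p}.$$

In the middle term, $\sqrt{mn}$ has taken the place of $m$. Take $I=2$ if $d\ge4$, and $I=d$ if $d\in\{2,3\}$. Up to logarithms, the $k$-NN rate is then attained at
$$m=n^{\max(d-2\alpha,\,1)/(2\alpha+d)}.\tag{1}$$

**Theorem 3** (Lower bounds). *Fix $d\ge2$, $\lambda$, $\alpha$ and $\beta$ with $\alpha\beta\le d$, and let $L=2$. There are constants $C_d,C_\beta,c$ such that the following hold for all $n,m,I$ and every $(m,I)$-ranking rule $h$. Each supremum is over distributions satisfying Assumptions 1–3.*

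*(a) In an ambient dimension $D$ depending only on $d$ and $mI$,*
$$\sup\mathbb E\,\mathcal E(h)\ge c\,(mI)^{-\gamma/d}.$$

*(b) If the subsamples are drawn as in Definition 3, then over marginals with density at most $4^d$ on $[0,1]^d$,*
$$\sup\mathbb E\,\mathcal E(h)\ge c\,(mI^{2d})^{-\gamma/d}.$$

*(c) However the subsamples are chosen from $\mathbf X$, over the same marginals,*
$$\sup\mathbb E\,\mathcal E(h)\ge c\,\Big(I^2\min\big\{m,\ (mn)^{1/(2d)}\ln n\big\}\Big)^{-\gamma}.$$

*If $\alpha\beta\le1$, parts (b) and (c) hold with $P_X$ uniform on $[0,1]^d$.*

By (b), the second term of Theorem 1(b) has the right order. By (a), no bound of that form holds uniformly in $D$ under Assumptions 1–3 alone. By (c), when $\alpha\beta\le1$, the exponent in (1) cannot be lowered even with polylogarithmically many machines. Theorem 3 does not cover rules that select sites using the labels, or that use the numerical values of distances or coordinates of the query.

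## 4 ANALYSIS OVERVIEW

Both of our classifiers have the form $h_{\hat\eta}(Z(x))$, where the *representative* $Z(x)\in\mathcal X$ does not depend on the labels. For rankNN, $Z(x)$ is the sample point that created the table entry used at $x$. Put
$$\rho(x)\doteq\|Z(x)-x\|.$$
Proposition 1 converts moments of $\rho(x)$ into excess error. Proposition 2, the main step, bounds the tail of $\rho(x)$.

We write $\|\xi\|_{L^q}$ for the $L^q$ norm over the training randomness. Integrating the tail gives the implication
$$\mathbb P(\xi>au^s)\le Ce^{-cu}\ \text{ for all }u\ge u_0\quad\Longrightarrow\quad\|\xi\|_{L^q}\le C'a\,(u_0+q)^s\tag{2}$$
for $\xi\ge0$ and $q\ge1$, with $C'$ depending only on $c,C,s$.

### 4.1 Supporting Results

**Proposition 1** (From localization to excess error). *Let Assumptions 1–3 hold. Let $Z(x)\in\mathcal X$ be a measurable function of $x$, $\mathbf X$ and randomness independent of the data. Put $q=\beta+1+\ell_\delta$, and suppose $\|\rho(x)\|_{L^q}\le\bar\rho$ for every $x\in\mathcal X$. Then, with probability at least $1-\delta$ and also in expectation,*
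$$\mathcal E(h_{\hat\eta}\circ Z)\le C(\ell_\delta/n)^{\gamma/(2\alpha+d)}+C\bar\rho^{\,\gamma}.$$

Under Assumption 4, fix $x\in\mathcal X$ and let $T_x$ be the tangent space of $M$ at $x$. For $z\ne x$ near $x$, put $s_z=\|z-x\|$ and $\hat z=(z-x)/s_z$. Let $\omega_z$ be the unit vector along the projection of $z-x$ on $T_x$. Let $d\omega$ be the uniform probability measure on the unit sphere of $T_x$.

**Lemma 1** (Polar coordinates). *Under Assumptions 1 and 4, there is a constant $A\ge C_d$ with the following property. For every $\theta\in(0,1/2]$ there is $r_0>0$ such that, for all $x\in\mathcal X$:*

*(i) $\|\hat z-\omega_z\|\le\theta$ for all $z\in B(x,r_0)\setminus\{x\}$;*

*(ii) the image of $P_X|_{B(x,r_0)}$ under $z\mapsto(s_z,\omega_z)$ has density at most $As^{d-1}$ with respect to $ds\,d\omega$.*

*In the flat case $r_0=\infty$. In all cases $P_X(B(x,s))\le Cs^d$ for every $s>0$.*

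**Lemma 2** (Coarse localization). *Under Assumption 1, rankNN satisfies*
$$\mathbb P(\rho(x)>r)\le C\,\Gamma\exp(-c\,mIr^d)\qquad(x\in\mathcal X,\ r>0),$$
*with $\Gamma=\min\{49^D,mI\}$. Under Assumption 4 one may take $\Gamma=1$.*

### 4.2 RankNN Convergence

Assumptions 1 and 4 are in force in this subsection, and $x\in\mathcal X$ is fixed. Say that $y$ *reverses* the pair $(a,a')$ if
$$\|x-a\|<\|x-a'\|\quad\text{and}\quad\|y-a'\|<\|y-a\|.$$
We first show that many pairs are reversed, even when the support has holes at every scale.

**Lemma 3** (Reversed pairs). *There are constants $r_1>0$ and $\nu_0\ge1$ such that $B(x,r_1)\setminus\{x\}$ is covered by at most $C$ sets $\mathcal Y$ with the following property. For every $0<r\le r_1$ and every integer $\nu\ge\nu_0$, there are pairwise disjoint sets $U_1,U_1',\dots,U_\nu,U_\nu'\subset B(x,r)$ such that:*

*(i) each has mass at least $cr^d/\nu$;*

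*(ii) every $y\in\mathcal Y$ with $\|y-x\|>Cr/\nu$ reverses every pair in every $U_i\times U_i'$.*

*Proof.* Let $K=\lceil16A/C_d\rceil$. For a unit vector $v\in T_x$, divide the unit sphere of $T_x$ into $K$ bands of equal measure according to the value of $\langle\omega,v\rangle$. This is possible since $d\ge2$. Let $2\kappa>0$ be the smallest length of the corresponding intervals in $[-1,1]$. It depends only on $K$ and $d$.

Apply Lemma 1 with $\theta=\kappa/6$, and set $r_1=\min(r_0,C_d^{-1/d})$. The covering sets are $\mathcal Y=\{y:\|\omega_y-v\|\le\theta\}$, with $v$ in a $\theta$-net of the sphere. Fix one such $v$.

Cut $(0,r]$ into $\nu K$ equal intervals. Together with the bands, they divide $B(x,r)\setminus\{x\}$ into $\nu K^2$ cells, each of mass at most $Ar^d/(\nu K^2)$. Call a cell *heavy* if its mass is at least $C_dr^d/(2\nu K^2)$. By Assumption 1, heavy cells carry mass at least $C_dr^d/2$. Hence there are at least $C_d\nu K^2/(2A)\ge8\nu K$ of them.

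Arrange the cells into $\nu$ consecutive $K\times K$ arrays, each of radial width $w=r/\nu$. Consider the diagonals of these arrays along which the radial index and the band index increase together. There are fewer than $2\nu K$ of them. Group the heavy cells on each diagonal into triples, leaving out at most two per diagonal. This gives at least $(8\nu K-4\nu K)/3\ge\nu K$ triples.

Discard the triples in the innermost $\lceil2/\kappa\rceil$ arrays, which number at most $\nu_0\doteq K^2\lceil2/\kappa\rceil$. At least $\nu$ triples remain. Let $U_i$ and $U_i'$ be the first and last cells of the $i$-th one. This gives (i).

A full band separates $U_i$ from $U_i'$. So for $a\in U_i$ and $a'\in U_i'$,
$$0<s_{a'}-s_a\le w,\qquad s_{a'}\ge2w/\kappa,\qquad\langle\omega_{a'}-\omega_a,v\rangle\ge2\kappa.$$
For $y\in\mathcal Y$ we have $\|\hat y-v\|\le2\theta$, and hence $\langle\hat a'-\hat a,\hat y\rangle\ge2\kappa-6\theta=\kappa$. Therefore
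$$\begin{aligned}\|y-a'\|^2-\|y-a\|^2&=s_{a'}^2-s_a^2-2s_y\big\langle\hat y,\ s_{a'}(\hat a'-\hat a)+(s_{a'}-s_a)\hat a\big\rangle\\&\le2ws_{a'}-2s_y(\kappa s_{a'}-w)\\&\le s_{a'}(2w-\kappa s_y).\end{aligned}$$
This is negative when $s_y>2w/\kappa$, which gives (ii). ∎

From now on, $r_0$ and $r_1$ are the radii fixed in this proof.

**Lemma 4** (Equal rankings imply proximity). *Let $G$ be a set of $j$ machines and let $1\le u\le j$. With probability at least $1-Ce^{-cu}$, every $y\in B(x,r_1)$ with $\sigma_G(y)=\sigma_G(x)$ satisfies*
$$\|y-x\|\le Cu\,m^{-1/d}j^{-2}.$$

*Proof.* By enlarging $C$ we may assume $j\ge2$. Take $r=c_1m^{-1/d}$, with $c_1\le r_1$ so small that $P_X(B(x,r))\le1/(2m)$. Consider the event that exactly one point of $S_i$ falls in $B(x,r)$. It shows that, for measurable $U\subset B(x,r)$,
$$\mathbb P(N_i(x)\in U)\ge mP_X(U)\Big(1-\frac1{2m}\Big)^{m-1}\ge\frac m2P_X(U).$$
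Apply Lemma 3 with $\nu=\lceil\nu_0j^2/u\rceil\ge\max(j,\nu_0)$, and fix one covering set $\mathcal Y$. Each machine returns a point of any given one of the $2\nu$ sets with probability at least $c_2/\nu$, for a constant $c_2>0$.

Reveal $j'=\lfloor j/2\rfloor$ machines one at a time. Each hits a previously unhit $U_i$ with conditional probability at least $c_2(\nu-j')/\nu\ge c_2/2$. By Chernoff's bound, at least $c_2j'/4$ of the $U_i$ are hit, except with probability $e^{-c_2j'/16}$. Given this, the next $j'$ machines all miss the corresponding sets $U_i'$ with probability at most $\exp(-c_2^2j'^2/(4\nu))$. Both probabilities are at most $e^{-cu}$.

Outside these events, $\sigma_G(x)$ contains some $a\in U_i$ and, later, some $a'\in U_i'$. A point that reverses $(a,a')$ cannot have the same ranking. A union bound over the sets $\mathcal Y$ finishes the proof. ∎

We also need the ranking of $x$ to be present in the table. This will follow from a converse estimate.

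**Lemma 5** (Proximity implies equal rankings). *For any set $G$ of $j$ machines and any $\epsilon>0$,*
$$\mathbb P\big(\sigma_G\text{ is not constant on }B(x,\epsilon)\big)\le Cj^2m^{1/d}\epsilon+je^{-cm}.$$
*The last term is absent in the flat case.*

*Proof.* By enlarging $C$ we may assume $\epsilon\le\min(m^{-1/d},r_0/4)$. The ranking $\sigma_G$ is determined by the nearest sites in the sets $S_i\cup S_{i'}$, for $i,i'\in G$, with $i=i'$ allowed. The nearest site in such a set is constant on $B(x,\epsilon)$ if the set is a singleton, or if its two smallest distances to $x$ differ by more than $2\epsilon$.

Except with probability $je^{-cm}$, every $S_i$ with $i\in G$ meets $B(x,r_0/2)$. In the flat case this always holds.

Let $F(s)=P_X(B(x,s))$, and consider one of the sets, of size $m'\in\{m,2m\}$ with $m'\ge2$. The probability that its smallest distance is at most $r_0/2$ and is within $2\epsilon$ of the next is at most
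$$m'^2\int_0^{r_0/2}\big(F(s+2\epsilon)-F(s)\big)\big(1-F(s)\big)^{m'-2}\,dF(s).$$
On the support of $dF$ we have $F(s)\ge C_ds^d$, so $(1-F(s))^{m'-2}\le e^2e^{-C_dms^d}$. By Lemma 1(ii), the display is at most
$$Cm^2\epsilon\int_0^\infty s^{d-1}\big(s+2m^{-1/d}\big)^{d-1}e^{-C_dms^d}\,ds\le Cm^{1/d}\epsilon.$$
Now sum over the at most $j^2$ sets. ∎

*Remark.* For a single table, Lemma 5 gives only a polynomially small chance of a failed lookup, which does not suffice for the high moments in Proposition 1. This is why level $t$ has $2^t$ independent groups. The site $N_0(x)$ is shared by all groups, so repetition cannot protect against a change in it. That is the purpose of the factor $3$ in the definition of hosts.

**Proposition 2** (Fine localization). *Under the conditions of Theorem 1(b), put $\rho_0=m^{-1/d}I^{-2}$. For all $x\in\mathcal X$ and $u\ge1$,*
$$\mathbb P\big(\rho(x)>Cu^7\rho_0\big)\le Ce^{-cu}.$$

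*Proof.* We may assume that $u$ exceeds a large constant. If $I<8u^3$, then $64u^7\rho_0\ge um^{-1/d}$, and Lemma 2 gives the claim.

So let $I\ge8u^3$. Take the level $t$ with $u\le2^t<2u$. It exists, and its group size $j=\lfloor I/4^t\rfloor$ satisfies
$$u\le I/(8u^2)\le j\le I/u^2.$$

*A nearby point is hosted by $a=N_0(x)$.* Put $\epsilon=u\rho_0$. Since $n\rho_0^d\ge1$, some sample point $z$ lies in $B(x,\epsilon)$, except with probability $e^{-C_du}$. If $\|x-a\|>2\epsilon$, then
$$\|z-a\|\le\tfrac32\|x-a\|\quad\text{and}\quad\operatorname{dist}(z,S)\ge\tfrac12\|x-a\|,$$
so $a$ hosts $z$. Otherwise $a$ itself lies in $B(x,2\epsilon)$. In both cases $a$ hosts a sample point of $B(x,2\epsilon)$.

*The lookup stops by level $t$.* By Lemma 5, a given group of level $t$ has a nonconstant ranking on $B(x,2\epsilon)$ with probability at most $Cu^{-3}+Ie^{-cm}$, the last term being absent in the flat case. This is at most $1/2$ when $u$ and $C_0$ are large. The groups are independent. So, except with probability $2^{-u}$, some group $G$ of level $t$ has a constant ranking on that ball. By the previous step, the key $(G,N_0(x),\sigma_G(x))$ is then present.

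*Every entry up to level $t$ is accurate.* Fewer than $4u$ groups have level at most $t$, and each has at least $j\ge u$ machines. The conclusion of Lemma 4 holds for all of them, except with probability $Cue^{-cu}$. By Lemma 2, $\rho(x)\le r_1$ except with probability $Ce^{-cmI}\le Ce^{-cu}$.

On the intersection of these events, $Z(x)$ lies in $B(x,r_1)$ and has the same ranking as $x$ in one of those groups. Hence
$$\rho(x)\le Cu\,m^{-1/d}j^{-2}\le Cu^5\rho_0.\qquad∎$$

### 4.3 Proof Of Theorem 1

Let $q=\beta+1+\ell_\delta$, so that $q\le C\ell_\delta$. Lemma 2 and (2) give
$$\|\rho(x)\|_{L^q}\le C\Big(\frac{\ell_\delta+\ln\Gamma}{mI}\Big)^{1/d}.$$
Under the conditions of part (b), Proposition 2 and (2) give
$$\|\rho(x)\|_{L^q}\le C\ell_\delta^7\,(mI^{2d})^{-1/d}.$$
Inserting each bound into Proposition 1 proves the two parts. ∎

### 4.4 Proof Of Theorem 2

Each machine receives sites lying close to a few parallel $p$-dimensional planes. Its Voronoi cells are then thin in $p$ coordinate directions. Put
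$$H=\Big\lfloor\min\Big\{\Big(\frac m{2^d}\Big)^{1/p},\Big(\frac{mn}{2^d\Lambda}\Big)^{1/(2d)}\Big\}\Big\rfloor.$$
If $H=0$ the claimed bound is trivial. Otherwise, noting that $p<d$, put
$$K=\Big\lceil\big(\Lambda H^{2d-p}/n\big)^{1/(d-p)}\Big\rceil,\qquad\tau=K/H^2.$$
Since $m\le n/\Lambda$, we have $H^d\le n/\Lambda$. Thus $K\le H$ and $\tau\le1/H\le1/K$.

*The subsamples.* Cover $[d]$ by sets $J_1,\dots,J_I$ of size $p$. For machine $i$, consider all boxes that are the product of

- a cell of the grid of side $1/H$ in the coordinates $J_i$, and
- a cube $v/K+[0,\tau)^{d-p}$, with $v\in\{0,\dots,K-1\}^{d-p}$, in the other coordinates.

The number of boxes is
$$H^pK^{d-p}\le2^d\max\{H^p,\Lambda H^{2d}/n\}\le m,$$
and each has volume $H^{p-2d}K^{d-p}\ge\Lambda/n$. Except with probability $dm\,e^{-c_0\Lambda}\le\delta$, every box of every machine contains a sample point. On that event, let $S_i$ consist of the first sample point in each box of machine $i$.

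*What a search reveals.* Fix $x$ and $i$, and write $J=J_i$ and $a=N_i(x)$. Some site of $S_i$ is within $1/K$ of $x$ in every coordinate, so $\|x-a\|\le\sqrt d/K$. Let $a'\in S_i$ be the site with the same $v$ as $a$ whose grid cell contains $x_J$. Then $\|a_{J^c}-a'_{J^c}\|\le\sqrt d\,\tau$. Since $\|x-a\|\le\|x-a'\|$,
$$\begin{aligned}\|x_J-a_J\|^2&\le\|x_J-a'_J\|^2+\|x_{J^c}-a'_{J^c}\|^2-\|x_{J^c}-a_{J^c}\|^2\\&\le\frac d{H^2}+\frac{2d\tau}K+d\tau^2\le\frac{4d}{H^2}.\end{aligned}$$

*The rule.* Assign each coordinate to a machine $i$ whose set $J_i$ contains it. Define that coordinate of $Z(x)$ by rounding the same coordinate of $N_i(x)$ down to a multiple of $1/H$. Then $Z(x)$ is a function of $\sigma(x)$, and $\rho(x)\le C/H$. Predict $h_{\hat\eta}(Z(x))$, which is tabulated on the grid during training.

If some box is empty, use any ranking rule and, for the analysis only, set $Z(x)=x$. Proposition 1 with $\bar\rho=C/H$, and a union bound, finish the proof. ∎

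### 4.5 Proof Of Theorem 3

Part (c) rests on the fact that no subset of a random sample has Voronoi cells much thinner, on average, than those just constructed. Let $\pi$ delete the first coordinate. For a finite set $S'\subset[0,1]^d$, let $V_a$ be the closed Voronoi cell of $a\in S'$ intersected with the cube, and define
$$\Sigma(S')\doteq\sum_{a\in S'}\operatorname{vol}_{d-1}(\pi V_a).$$
This is the average number of cells met by a line in direction $e_1$.

**Lemma 6** (Cells of an arbitrary subsample). *Let $P_X$ have density at most $4^d$ on $[0,1]^d$, with $d\ge2$. With probability at least $1/2$, every $S'\subset\mathbf X$ with $|S'|\le m$ satisfies*
$$\Sigma(S')\le\min\big\{m,\ C(mn)^{1/(2d)}\ln n\big\}.$$

The proof uses the inverse relation between the size of a cell and the size of the region available to its competitors. A similar duality is used in polytope approximation (Arya, da Fonseca and Mount, 2012).

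*Proof.* The bound $m$ is immediate. For the other, we use the relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a class of sets with shatter coefficient $\mathbb S$, it gives, with probability at least $1/2$ and for all sets $R$ in the class,
$$P_n(R)-P_X(R)\le2\sqrt{P_n(R)\ln\big(8\,\mathbb S(2n)\big)/n},$$
where $P_n$ is the empirical measure. Parallelepipeds are intersections of $2d$ halfspaces, so for them $\ln\mathbb S(2n)\le C\ln n$. On this event,
$$|\mathbf X\cap R|\le C\big(n\operatorname{vol}(R)+\ln n\big)\quad\text{for every parallelepiped }R.\tag{3}$$

Fix $S'$ and put $w=(mn)^{-1/(2d)}$. Call $a\in S'$ *wide* if $\operatorname{vol}_{d-1}(\pi V_a)\ge1/(mw)$. The other sites contribute at most $1/w$ to $\Sigma(S')$.

The sample points are almost surely distinct, so each $V_a$ is a convex body. By John's theorem (John, 1948), there are a point $o_a$ and a centered ellipsoid $E_a$ with
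$$o_a+E_a\subset V_a\subset o_a+dE_a.$$
Call $o_a+E_a/2$ the *core* of $V_a$. Its projection has volume at least $(2d)^{1-d}\operatorname{vol}_{d-1}(\pi V_a)$. By Fubini's theorem, it suffices to show that every line in direction $e_1$ meets at most $C(\ln n)/w$ cores of wide sites.

Fix such a line. For each wide site $a$ whose core it meets, pick a point $x^a$ in the intersection, and put $t_a=x^a_1+a_1\in[0,2]$. For two such sites $a,b$, consider the affine function
$$g(z)=\|z-b\|^2-\|z-a\|^2.$$
It has gradient $-2(b-a)$, is nonnegative on $V_a$, and satisfies $g(x^b)\le0$. Hence
$$0\le g(x^a)\le g(x^a)-g(x^b)=2(x^b_1-x^a_1)(b_1-a_1).$$
The two factors cannot have opposite signs, so $|t_a-t_b|=|x^a_1-x^b_1|+|a_1-b_1|$.

Suppose $|t_a-t_b|\le w$. Then $|b_1-a_1|\le w$ and $g(x^a)\le2w^2$. Choose $v_2,\dots,v_d\in E_a$ whose projections are the semi-axis vectors of $\pi E_a$. The points $x^a\pm v_i/2$ lie in $V_a$, so $g(x^a)\mp\langle v_i,b-a\rangle\ge0$. Thus $b$ lies in the parallelepiped
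$$R_a=\big\{z:\ |z_1-a_1|\le w,\ \ |\langle v_i,z-a\rangle|\le2w^2\text{ for }2\le i\le d\big\}.$$
Since $a$ is wide,
$$|\det(e_1,v_2,\dots,v_d)|=|\det(\pi v_2,\dots,\pi v_d)|\ge c/(mw).$$
Therefore $\operatorname{vol}(R_a)\le Cmw^{2d}=C/n$. By (3), there are at most $C\ln n$ such sites $b$. Covering $[0,2]$ by $\lceil2/w\rceil$ intervals of length $w$ finishes the proof. ∎

We now construct the hard distributions. Let $\epsilon\le1$ be a power of two, and let $\mathcal V=\epsilon\mathbb Z^d\cap[0,1)^d$. In each construction, a set $T_v\subset\mathcal X$ is attached to every $v\in\mathcal V$, and every $x\in T_v$ has a *twin* $x'$.

*The marginal for (a).* Let $(\mathbf e_v)$ be the standard basis of $\mathbb R^{\mathcal V}$. Take $P_X$ uniform on the points $(v,\pm\epsilon\mathbf e_v)\in\mathbb R^d\times\mathbb R^{\mathcal V}$. Put $T_v=F_v=\{(v,\epsilon\mathbf e_v)\}$, with twin $(v,-\epsilon\mathbf e_v)$.

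*The marginal for (b) and (c).* Put $T_v=v+[\epsilon/8,3\epsilon/8]^d$ and $x'=x+(\epsilon/2)e_1$. If $\alpha\beta\le1$, take $P_X$ uniform on the cube. Otherwise take it uniform on the union of the $T_v$ and their twins. Put $F_v=\mathcal X\cap(v+[0,\epsilon/2]^d)$.

In every case Assumption 1 holds with $C_d$ depending only on $d$. For radii up to a multiple of $\epsilon$, use the atom or cube containing the center. For larger radii, count grid points. Moreover, $T=\bigcup_vT_v$ has mass at least $4^{-d}$, and the twin map carries it to a disjoint set while preserving mass.

*The labels.* Let $b$ be the power of two with $\epsilon^{\alpha\beta/d}\le b<2\epsilon^{\alpha\beta/d}$, so that $\epsilon\le b\le1$. Tile $[0,1)^d$ by $b^{-d}$ half-open cubes $Q$ of side $b$. For each $Q$, put $F=\bigcup_{v\in Q}F_v$, and define a distribution $P_Q$ by
$$\eta_1(x)-\eta_2(x)=\lambda_0\big(\operatorname{dist}(x,\mathcal X\setminus F)^\alpha-\operatorname{dist}(x,F)^\alpha\big),\qquad\lambda_0=\min\Big\{\lambda,\frac1{\sqrt d+2}\Big\}.$$
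This is a valid regression function, and it satisfies Assumption 2.

For Assumption 3, we bound the mass of $\{\Delta\le\lambda_0s^\alpha\}$.

- If $s\ge\epsilon/8$, this set lies within distance $s$ of $F$. Its mass is at most $C\min(1,b^d+s^d)\le Cs^{\alpha\beta}$.
- If $s<\epsilon/8$, it is empty unless $P_X$ is uniform on the cube. In that case it lies within $s$ of the boundaries of $(b/\epsilon)^d$ cubes of side $\epsilon/2$. Its mass is at most $Cb^ds/\epsilon\le Cs^{\alpha\beta}$, since then $\alpha\beta\le1$.

*Reduction to twins.* Let $X^\circ$ be drawn from $P_X$ conditioned on $T$, independently of everything else. Suppose that
$$\mathbb P\big(X^\circ\text{ and its twin have the same ranking}\big)\ge1/4.\tag{4}$$
Under $P_Q$, if $x\in T_v$ with $v\in Q$, then $x$ and $x'$ have opposite Bayes labels and margins at least $\lambda_0(\epsilon/8)^\alpha$. If they have the same ranking, the rule errs on one of them. The subsamples do not depend on the labels, so $\sigma$ has the same law under every $P_Q$. Summing over $Q$ gives $\sum_Q\mathbb E_{P_Q}\mathcal E(h)\ge c\epsilon^\alpha$. Hence
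$$\max_Q\mathbb E_{P_Q}\mathcal E(h)\ge c\,\epsilon^\alpha b^d\ge c\,\epsilon^\gamma.$$
It remains to choose $\epsilon$ so that (4) holds.

*Part (a).* Take the largest $\epsilon$ with $\epsilon^{-d}\ge2mI$. At least half of the $v\in\mathcal V$ have no site at either of their two points. Those two points are equidistant from every site, so they have the same ranking.

*Part (b).* Apply the flat case of Lemma 5 with $G=[I]$. Its constants do not depend on $\epsilon$. Twins have different rankings with probability at most $CI^2m^{1/d}\epsilon$. So (4) holds for some $\epsilon\ge c\,m^{-1/d}I^{-2}$.

*Part (c).* Voronoi cells are convex, also with ties broken by index. On a line in direction $e_1$, the points of a given cell whose twin lies in another cell therefore form a set of length at most $\epsilon$. The ranking is determined by the nearest sites in the sets $S_i\cup S_{i'}$, and $X^\circ$ has density at most $4^d$. Given the subsamples, twins thus have different rankings with probability at most
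$$4^d\epsilon\sum_{i\le i'}\Sigma(S_i\cup S_{i'}).$$
On the event of Lemma 6, applied with $2m$ in place of $m$, this is at most $1/2$ for some deterministic
$$\epsilon\ge c\Big(I^2\min\big\{m,(mn)^{1/(2d)}\ln n\big\}\Big)^{-1}.$$
That event has probability at least $1/2$, so (4) holds. ∎

**Conclusion.** Under a bounded density, $I$ searches on random subsamples of size $m$ are worth one search on $mI^{2d}$ points, once their outputs are denoised jointly. On the cube with $d\ge4$, two chosen subsamples square the admissible subsampling ratio, up to a logarithm. Extending the second result to unknown manifolds remains open.

## References

- S. Arya, G. D. da Fonseca and D. M. Mount. Polytope approximation and the Mahler volume. *SODA*, 2012.
- J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 2007.
- M. Bawa, T. Condie and P. Ganesan. LSH Forest: self-tuning indexes for similarity search. *WWW*, 2005.
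- S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
- K. Chaudhuri and S. Dasgupta. Rates of convergence for nearest neighbor classification. *NIPS*, 2014.
- E. Chávez, K. Figueroa and G. Navarro. Effective proximity retrieval by ordering permutations. *IEEE TPAMI*, 2008.
- J. S. Ellenberg and L. Jain. Convergence rates for ordinal embedding. arXiv:1904.12994, 2019.
- L. Györfi and R. Weiss. Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. *JMLR*, 2021.
- P. Indyk and R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. *STOC*, 1998.
- H. Jégou, M. Douze and C. Schmid. Product quantization for nearest neighbor search. *IEEE TPAMI*, 2011.
- F. John. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.
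- O. Kerem and R. Weiss. On error and compression rates for prototype rules. *AAAI*, 2023.
- X. Qiao, J. Duan and G. Cheng. Rates of convergence for large-scale nearest neighbor classification. *NeurIPS*, 2019.
- J. J. Ryu and Y.-H. Kim. Minimax optimal algorithms with fixed-$k$-nearest neighbors. arXiv:2202.02464, 2022.
- M. Skala. Counting distance permutations. *Journal of Discrete Algorithms*, 2009.
- L. Xue and S. Kpotufe. Achieving the time of $1$-NN, but the accuracy of $k$-NN. *AISTATS*, 2018. arXiv:1712.02369.

## A PROOF OF SUPPORTING RESULTS

The first proof is a moment version of the usual bias, variance and margin argument (Audibert and Tsybakov, 2007; Xue and Kpotufe, 2018).

**Proof of Proposition 1.** The claim is trivial if $\ell_\delta>n$. Otherwise $\ell_\delta\le k$, so $q\le Ck$. Fix $x$.

*Bias.* The $k$ neighbors of $Z(x)$ lie within $r_k(x)+\rho(x)$ of $Z(x)$, and hence within $r_k(x)+2\rho(x)$ of $x$. By Assumption 1 and Chernoff's bound,
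$$\mathbb P\big(r_k(x)>(u/(C_dn))^{1/d}\big)\le e^{-u/8}\qquad(u\ge2k).$$
By (2), $\|r_k(x)\|_{L^q}\le C(k/n)^{1/d}$.

*Variance.* Condition on $\mathbf X$ and the auxiliary randomness, which fixes these neighbors. Let $\zeta$ be the Euclidean distance from $\hat\eta(Z(x))$ to its conditional mean. Then $\mathbb E\zeta^2\le1/k$, and changing one label changes $\zeta$ by at most $\sqrt2/k$. The bounded differences inequality gives $\mathbb P(\zeta>k^{-1/2}+s)\le e^{-ks^2}$. Hence $\|\zeta\|_{L^q}\le C\sqrt{q/k}$.

Put $W(x)=2\|\hat\eta(Z(x))-\eta(x)\|_\infty$. By Assumption 2,
$$W(x)\le2\zeta+2\lambda\big(r_k(x)+2\rho(x)\big)^\alpha.$$
Jensen's inequality and the choice of $k$ then give
$$\|W(x)\|_{L^q}\le\phi\doteq C(\ell_\delta/n)^{\alpha/(2\alpha+d)}+C\bar\rho^{\,\alpha}.$$

*Margin.* The excess error at $x$ is at most $W(x)$, and it is either zero or at least $\Delta(x)$. With $\psi=e\phi$, it is therefore at most
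$$\psi\,\mathbf 1\{\Delta(x)\le\psi\}+W(x)\,\mathbf 1\{W(x)\ge\max(\psi,\Delta(x))\}.$$
The $P_X$-integral of the first term is at most $C_\beta\psi^{\beta+1}$. The expectation of the second is at most
$$\phi^q\max(\psi,\Delta(x))^{1-q}\le\delta\,\psi\min\big(1,\psi/\Delta(x)\big)^{\beta+1},$$
since $e^{-q}\le\delta$ and $q-1\ge\beta+1$. By Assumption 3,
$$\mathbb E_X\min\big(1,\psi/\Delta(X)\big)^{\beta+1}\le\int_0^1C_\beta\psi^\beta s^{-\beta/(\beta+1)}\,ds=(\beta+1)C_\beta\psi^\beta.$$
So the $P_X$-integral of the second term has expectation at most $\delta(\beta+1)C_\beta\psi^{\beta+1}$. The excess error is thus at most $(\beta+2)C_\beta\psi^{\beta+1}$ in expectation and, by Markov's inequality, with probability at least $1-\delta$. ∎

**Proof of Lemma 1.** The set $\mathcal X$ is a compact subset of an embedded $C^1$ manifold. Given $\theta$, there is therefore one $r_0>0$ such that each $B(x,r_0)$ lies in a piece of $M$ of the form $\{x+v+g(v)\}$. Here $v$ ranges over a centered ball of $T_x$, and $g$ is a $C^1$ map into $T_x^\perp$ with $g(0)=0$ and $\|Dg\|\le\theta$. In the flat case $g=0$ and $r_0=\infty$.

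Since $\|g(v)\|\le\theta\|v\|$, the angle between $v+g(v)$ and $v$ is at most $\theta$. This proves (i).

The surface element is at most $2^d\,dv$. In polar coordinates $v=t\omega$, the measure $P_X$ thus has density at most $A't^{d-1}$, with $A'$ independent of $\theta$. Along a ray, $s=(t^2+\|g(t\omega)\|^2)^{1/2}$ satisfies
$$s\ge t,\qquad\frac{ds}{dt}\ge\frac{1-\theta^2}{\sqrt{1+\theta^2}}\ge\frac12.$$
This proves (ii) with $A=\max(2A',C_d)$. The bound on $P_X(B(x,s))$ follows by integration for $s\le r_0$, and from $P_X(B(x,s))\le1$ for $s>r_0$. ∎

**Proof of Lemma 2.** Put $N=mI$. We may assume $Nr^d\ge1$. The site $a=N_0(x)$ satisfies $\|x-a\|\le r/2$, except with probability $e^{-cNr^d}$.

Suppose this holds and $\rho(x)>r$. Then $s<\rho(x)\le2s$ for some $s=2^ir$ with $i\ge0$. Since $a$ hosts $Z(x)$,
$$\operatorname{dist}(Z(x),S)\ge\|Z(x)-a\|/3>s/6.$$
For each such $s$, fix in advance a maximal subset of $B(x,2s)$ with pairwise distances greater than $s/12$. One of its points $z$ is within $s/12$ of $Z(x)$, and then $B(z,s/12)$ contains no site. For a given $z$, this has probability at most $e^{-cNs^d}$.

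The balls of radius $s/24$ around the points of the subset are disjoint. Comparing volumes in $\mathbb R^D$ bounds their number by $49^D$. Comparing masses bounds it by
$$\frac{P_X(B(x,3s))}{\min\{1,C_d(s/24)^d\}}.$$
This is at most $CN$ in general, and at most $C$ under Assumption 4 by Lemma 1. Consequently
$$\mathbb P(\rho(x)>r)\le e^{-cNr^d}+C\,\Gamma\sum_{i\ge0}e^{-c2^{id}Nr^d}\le C\,\Gamma e^{-cNr^d}.\qquad∎$$
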